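\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ek}{\mathbb{E}_k}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}

\title{The sharp mini-batch rate for the limiting accuracy of a stochastic trust-region based algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bellavia, Morini and Rebegoldi \cite{BMR} bounded the limiting squared gradient norm of the TRish algorithm by a multiple of the variance of the gradient estimator. For mini-batches of size $b$, the part of their bound that survives as the steplength tends to zero has order $1/b$. We reduce it to $b^{-2+2/p}$ when the noise of one sample has a bounded moment of order $p\ge2$, and to $b^{-2}$, up to logarithms, for bounded noise. The constants do not depend on the dimension, on the covariance of the noise, or on the scale of the normalization thresholds. If the noise level is at most $\sigma_1$ times the gradient norm, batches of order $\sigma_1^{p/(p-1)}$ give exact convergence for every choice of the thresholds. Both exponents are optimal for every $p$. The main tool is a dimension-free Gaussian approximation for clipped and normalized sums.
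\end{abstract}

\section{Introduction}
Let $F_1,\ldots,F_N$ be differentiable functions on $\R^n$. This paper concerns the accuracy with which the TRust-region-ish (TRish) algorithm of Curtis, Scheinberg and Shi \cite{CSS} solves
\begin{equation}\label{problem}
\min_{x\in\R^n}F(x)\equiv\frac1N\sum_{i=1}^NF_i(x).
\end{equation}

TRish has a steplength $\alpha$ and two parameters $\gamma_1>\gamma_2>0$, whose ratio we denote by $\kappa=\gamma_1/\gamma_2$. It normalizes the stochastic gradient if its norm belongs to $[1/\gamma_1,1/\gamma_2]$, and takes a Stochastic Gradient (SG) step otherwise. The step is a nonlinear function of the estimator and is therefore biased, so a small steplength is not enough to ensure high accuracy.

The main result of Bellavia, Morini and Rebegoldi \cite[Theorem 2.2]{BMR}, which sharpens \cite{CS}, quantifies this effect. Suppose that $\nabla F$ is $L$-Lipschitz, the estimator is unbiased with variance below $M_g$, and $\alpha<\gamma_2/(2\gamma_1^2L)$. Then the expected average of $\|\nabla F(x_k)\|^2$ is asymptotically at most
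\begin{equation}\label{old}
2(\kappa^2-1)M_g+2\kappa\,\alpha\gamma_1L\,M_g ,
\end{equation}
and a corresponding bound holds for the optimality gap under the Polyak--\L ojasiewicz (PL) condition. We call the term that does not contain $\alpha$ the \emph{bias term}. For a mini-batch of size $b$ it has order $1/b$.

The same order appears for the two limiting cases of TRish. For SG with clipping radius $R$, Koloskova, Hendrikx and Stich \cite{KHS} proved that the bias term has order $\min\{M_g,M_g^2/R^2\}$, and that this is tight if only the variance is known. It is again $M_g$ when clipping acts at the noise level. For normalized SG, H\"ubler, Fatkhullin and He \cite{HFH} obtained a limiting gradient norm of order $b^{-1+1/p}$ under a moment of order $p\in(1,2]$. Under strong growth, Lobanov and Koloskova \cite{LK} removed the bias of both methods with batches proportional to the strong growth constant. An argument that controls the bias by the size of the estimation error cannot give a gradient norm below $b^{-1/2}$, however many moments are finite.

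We show that the bias is in fact much smaller than the estimation error. If one sample has a central moment of order $p\ge2$ bounded by $\sigma_0^p$, we replace the bias term in \eqref{old} by
\begin{equation}\label{new}
C\kappa\,p^5\,\frac{\sigma_0^2}{b^{\,2-2/p}},
\end{equation}
where $C$ is an absolute constant. For the best iterate the factor $\kappa$ disappears. The bound is uniform in the position of the interval $[1/\gamma_1,1/\gamma_2]$. This matters because the tuning used in \cite{BMR,CSS} places the interval at the typical norm of the stochastic gradient. We also remove the restriction on $\kappa$ from the exact convergence result \cite[Theorem 2.3]{BMR}, using batches too small to make the relative variance bounded. To our knowledge, dimension-free bounds of this order for $p>2$ are new for clipped and normalized SG as well.

Our starting point is due to Chen, Wu and Hong \cite{CWH}: symmetric noise does not obstruct clipped SG, and in general the bias is controlled by a Wasserstein distance to a symmetric law. In a similar spirit, Safaryan and Richt\'arik \cite{SR} applied the scalar Berry--Esseen theorem to mini-batch sign methods, and Minsker and Strawn \cite{MS} studied the related bias of the geometric median of means. The available central limit theorems do not yield \eqref{new}. The Wasserstein distance to a Gaussian carries a factor $\sqrt n$ in the worst case \cite{Zhai}, and the classical estimates for balls in Hilbert space depend on the eigenvalues of the covariance \cite{PU}. We prove an estimate for the clipping map that is free of both.

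Section \ref{sec2} contains the algorithm and the convergence theorems. The Gaussian approximation on which they rest is proved in section \ref{sec3}. Section \ref{sec4} shows that the exponents are optimal, and section \ref{sec5} lists what remains open.

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm, also on $\mathbb{C}^n$, and $\Ek[\cdot]$ for the expectation given the history up to $x_k$. The letters $c$ and $C$ stand for positive absolute constants that may change from line to line.

\section{The algorithm and convergence results}\label{sec2}
Define
$$
\phi(r)=\max\{\gamma_2,\min\{\gamma_1,1/r\}\},\qquad \phi(0)=\gamma_1,\qquad T(y)=\phi(\|y\|)\,y .
$$
Thus $T(y)$ equals $\gamma_1y$, $y/\|y\|$ or $\gamma_2y$ according to whether $\|y\|$ is below, inside or above $[1/\gamma_1,1/\gamma_2]$. With constant parameters, the method of \cite{CSS} reads as follows.

\medskip\noindent
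\fbox{\parbox{0.96\textwidth}{{\bf Algorithm 1: TRish.} Given $x_0\in\R^n$, $\alpha>0$ and $0<\gamma_2<\gamma_1$, for $k=0,1,\ldots$
\begin{enumerate}
\item Draw an estimate $g_k$ of $\nabla F(x_k)$.
\item Set $x_{k+1}=x_k-\alpha T(g_k)$.
\end{enumerate}}}
\medskip

Our conditions on $F$ are those of \cite{BMR}. The second is used only where stated.

\begin{assumption}\label{A1}
$F$ is differentiable, $\nabla F$ is $L$-Lipschitz, and $F_*=\inf F>-\infty$.
\end{assumption}

\begin{assumption}\label{A2}
For some $\mu\in(0,L]$ and all $x$, $\|\nabla F(x)\|^2\ge2\mu(F(x)-F_*)$.
\end{assumption}

The estimator is a mini-batch average with a moment bound.

\begin{assumption}\label{A3}
There is an integer $b\ge1$ such that $g_k=\frac1b\sum_{i=1}^bg_{k,i}$. Given the history, the $g_{k,i}$ are independent and identically distributed (i.i.d.) with mean $\nabla F(x_k)$.
\end{assumption}

\begin{assumption}\label{A4}
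There are $p\in[2,\infty)$ and $\sigma_0,\sigma_1\ge0$ such that, for all $k$,
$$
\big(\Ek[\|g_{k,1}-\nabla F(x_k)\|^p]\big)^{2/p}\le\varsigma_k^2:=\sigma_0^2+\sigma_1^2\|\nabla F(x_k)\|^2 .
$$
\end{assumption}

For problem \eqref{problem}, Assumption \ref{A3} holds when $b$ indices are sampled uniformly with replacement. The case $b=1$, $p=2$ admits any unbiased estimator. It gives the setting of \cite[Theorem 2.2]{BMR} when $\sigma_1=0$, and that of \cite[Theorem 2.3]{BMR} when $\sigma_0=0$.

We first collect some elementary facts. Since $\phi(r)$ is nonincreasing and $r\phi(r)$ is nondecreasing, we have $r|\phi(r)-\phi(\ell)|\le\phi(\ell)|r-\ell|$ for $r,\ell\ge0$. The same two monotonicity properties and this inequality give
\begin{equation}\label{elem}
\|T(y)\|\le\phi(\ell)\max\{\|y\|,\ell\},\qquad \|T(y)-T(m)\|\le2\phi(\|m\|)\|y-m\| .
\end{equation}
Next, let $U(y)=\psi(\|y\|)y/\|y\|$ and $U(0)=0$, where the \emph{profile} $\psi$ is nondecreasing and $\psi(0)=0$. Then $U$ is odd, and by the Cauchy--Schwarz inequality
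$(U(y)-U(y'))^T(y-y')\ge(\psi(\|y\|)-\psi(\|y'\|))(\|y\|-\|y'\|)\ge0$. Taking $y=w+m$ and $y'=w-m$, we get
\begin{equation}\label{sym}
m^T\big(U(m+w)+U(m-w)\big)\ge0,\qquad m,w\in\R^n .
\end{equation}
Finally, let $Z\sim\mathcal N(0,\Sigma)$, let $\lambda_i$ be the eigenvalues of $\Sigma$, let ${\rm Re}\,z\ge0$, and set $A=(I+2z\Sigma)^{-1}$. Gaussian integration gives
\begin{equation}\label{gauss}
\E[e^{-z\|y+Z\|^2}]=e^{-zy^TAy}\prod_i(1+2z\lambda_i)^{-1/2},\qquad
\E[(y+Z)e^{-z\|y+Z\|^2}]=Ay\;\E[e^{-z\|y+Z\|^2}].
\end{equation}

Our first lemma shows that under Gaussian noise the mean step is a descent direction, even if the gradient is far below the noise level.

\begin{lem}\label{lem:gauss}
Let $Z$ be a centered Gaussian vector with $\E[\|Z\|^2]=s^2>0$, and let $\|m\|\le16s$. Then $m^T\E[T(m+Z)]\ge c\,\phi(s)\|m\|^2$.
\end{lem}

{\bf Proof.} Put $R=1/\gamma_1$ and
$$
\widetilde T(y)=\frac{y}{2R}\Big(e^{-\|y\|^2/R^2}+\int_0^1e^{-t^2\|y\|^2/R^2}\,dt\Big).
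$$
As a function of $r=\|y\|/R$, the profile of $\widetilde T$ has derivative $(1-r^2)e^{-r^2}$. The profile of $T$ has derivative $1$ for $r<1$ and is nondecreasing afterwards. Hence \eqref{sym} applies to $T-\widetilde T$, and the symmetry of $Z$ gives $m^T\E[T(m+Z)]\ge m^T\E[\widetilde T(m+Z)]$. By \eqref{gauss} and Jensen's inequality, for $a\ge0$,
$$
m^T\E[(m+Z)e^{-a\|m+Z\|^2}]\ge\frac{e^{-257as^2}}{1+2as^2}\,\|m\|^2 .
$$
The right-hand side is nonnegative, and it is at least $\|m\|^2/3$ if $as^2\le1/289$. Keeping only the range $t\le\min\{1,R/s\}/17$ of the integral, we find
$$
m^T\E[T(m+Z)]\ge\frac{\|m\|^2}{102\max\{R,s\}} .
$$
If $s\le8/\gamma_2$, then $\phi(s)\le8/\max\{R,s\}$ and the claim follows.

If $s>8/\gamma_2$, then $\phi(s)=\gamma_2$. Markov's inequality and \eqref{gauss} with $z=\gamma_2^2/2$ give
$$
\PP(\|m\pm Z\|\le1/\gamma_2)\le e^{1/2}(1+\gamma_2^2s^2)^{-1/2}<1/4
$$
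for each sign. So $m^T(T(m+Z)+T(m-Z))$ equals $2\gamma_2\|m\|^2$ with probability at least $1/2$, and it is always nonnegative by \eqref{sym}. Thus $m^T\E[T(m+Z)]\ge\gamma_2\|m\|^2/2$. $\Box$

\medskip
To pass from Gaussian noise to mini-batch noise, we write
\begin{equation}\label{decomp}
T(y)=\gamma_2y+U_{1/\gamma_1}(y)-U_{1/\gamma_2}(y),\qquad U_R(y)=\frac{y}{\max\{R,\|y\|\}},
\end{equation}
and use the following estimate, which is proved in section \ref{sec3}.

\begin{prop}\label{prop:clt}
Let $p\ge2$, and let $X_1,\ldots,X_b$ be i.i.d.\ centered vectors in $\R^n$ with $0<\E[\|X_1\|^p]<\infty$. Let $S=\sum_iX_i$, let $Z$ be centered Gaussian with the covariance of $S$, and set
$$
s^2=\E[\|S\|^2],\qquad B=\sqrt p\,\big(b\,\E[\|X_1\|^p]\big)^{1/p}.
$$
Then, for all $m\in\R^n$ and $R>0$,
$$
\big\|\E[U_R(m+S)]-\E[U_R(m+Z)]\big\|\le\frac{Cp^2B}{\max\{R,s\}} .
$$
\end{prop}

The size of the bias will be measured by the scalar
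\begin{equation}\label{eta}
\eta=\min\Big\{\frac{p^5}{b^{\,2-2/p}},\ \frac{(\kappa-1)^2}{b}\Big\}.
\end{equation}
The next lemma takes the place of \cite[Lemma 2.1]{BMR}.

\begin{lem}\label{lem:decrease}
There are absolute constants $c_0\in(0,1)$ and $C_0>0$ with the following property. Let Assumptions \ref{A1}, \ref{A3} and \ref{A4} hold, and set
\begin{equation}\label{theta}
\vartheta=C_0\Big(\eta+\frac{\alpha\gamma_1L}{b}\Big).
\end{equation}
Let $s_k^2=\Ek[\|g_k-\nabla F(x_k)\|^2]$ and $\phi_k=\phi(\max\{\|\nabla F(x_k)\|,s_k\})\in[\gamma_2,\gamma_1]$. Then
\begin{equation}\label{direction}
\nabla F(x_k)^T\Ek[T(g_k)]\ge c_0\phi_k\big(\|\nabla F(x_k)\|^2-C_0\eta\,\varsigma_k^2\big).
\end{equation}
If $\alpha\le1/(\gamma_1L)$, then also
\begin{equation}\label{decrease}
\Ek[F(x_{k+1})]\le F(x_k)-c_0\alpha\phi_k\big(\|\nabla F(x_k)\|^2-\vartheta\varsigma_k^2\big).
\end{equation}
\end{lem}

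{\bf Proof.} Write $m=\nabla F(x_k)$, $s=s_k$ and $\ell=\max\{\|m\|,s\}$, and note that $s^2\le\varsigma_k^2/b$. Assumption \ref{A1} gives
\begin{equation}\label{descent}
\Ek[F(x_{k+1})]\le F(x_k)-\alpha\,m^T\Ek[T(g_k)]+\tfrac12\alpha^2L\,\Ek[\|T(g_k)\|^2].
\end{equation}

Suppose first that $\|m\|\ge16s$. The second inequality in \eqref{elem} yields
$$
m^T\Ek[T(g_k)]\ge\tfrac78\phi_k\|m\|^2,\qquad
\Ek[\|T(g_k)\|^2]\le\phi_k^2(\|m\|+2s)^2\le\tfrac{81}{64}\gamma_1\phi_k\|m\|^2 .
$$
Both claims follow for any $c_0\le\frac78-\frac{81}{128}=\frac{31}{128}$.

Suppose now that $\|m\|<16s$, so that $\phi_k\le\phi(s)\le16\phi_k$. We apply Proposition \ref{prop:clt}, conditionally on the history, to $X_i=(g_{k,i}-m)/b$. Here $B\le\sqrt p\,\varsigma_kb^{-1+1/p}$. The linear term in \eqref{decomp} has the same mean at $g_k$ and at $m+Z$, and $1/\max\{R,s\}\le\phi(s)$ for $R\ge1/\gamma_1$. With Lemma \ref{lem:gauss} we obtain
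\begin{equation}\label{first}
m^T\Ek[T(g_k)]\ge\phi_k\big(c\|m\|^2-Cp^{5/2}b^{-1+1/p}\varsigma_k\|m\|\big).
\end{equation}
Moreover, $|\phi(r)-\phi_k|\le(\kappa-1)\phi_k$ for all $r$, and $\Ek[\|g_k\|]\le17s$. Hence
\begin{equation}\label{second}
m^T\Ek[T(g_k)]\ge\phi_k\big(\|m\|^2-17(\kappa-1)b^{-1/2}\varsigma_k\|m\|\big).
\end{equation}
Young's inequality, applied to \eqref{first} or \eqref{second} according to which entry attains the minimum in \eqref{eta}, proves \eqref{direction}. Finally, the first inequality in \eqref{elem} gives
$$
\Ek[\|T(g_k)\|^2]\le\phi_k^2(\|m\|^2+s^2+\ell^2)\le513\,\gamma_1\phi_k\varsigma_k^2/b .
$$
Substituting in \eqref{descent} and enlarging $C_0$, we get \eqref{decrease}. $\Box$

\medskip
The constants in \eqref{direction} do not depend on $\gamma_1$ or $\gamma_2$. By dominated convergence, the inequality therefore extends to clipped SG ($\gamma_2\to0$) and to normalized SG ($\gamma_2\to0$, $\gamma_1\to\infty$), with $\eta=p^5b^{-2+2/p}$. For all these methods the mean step is a descent direction once $\|\nabla F(x_k)\|>Cp^{5/2}\varsigma_kb^{-1+1/p}$. This continues the exponent of \cite{HFH} past $p=2$.

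We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumptions \ref{A1}, \ref{A3} and \ref{A4} hold, let $\vartheta$ be given by \eqref{eta}--\eqref{theta}, and suppose that
$$
\alpha\le\frac1{\gamma_1L},\qquad \vartheta\sigma_1^2\le\frac12 .
$$
\begin{enumerate}
\item If Assumption \ref{A2} holds, then for all $k\ge0$
$$
\E[F(x_k)]-F_*\le(1-c_0\alpha\gamma_2\mu)^k(F(x_0)-F_*)+\frac{\kappa\vartheta\sigma_0^2}{\mu}.
$$
\item For general $F$ and all $K\ge1$,
$$
\E\Big[\frac1K\sum_{k=0}^{K-1}\|\nabla F(x_k)\|^2\Big]\le\frac{2(F(x_0)-F_*)}{c_0\alpha\gamma_2K}+2\kappa\vartheta\sigma_0^2 .
$$
\item For general $F$ and all $K\ge1$,
$$
\E\Big[\min_{0\le k<K}\|\nabla F(x_k)\|^2\Big]\le\frac{2(F(x_0)-F_*)}{c_0\alpha\gamma_2K}+2\vartheta\sigma_0^2 .
$$
\end{enumerate}
\end{thm}

{\bf Proof.} Let $d_k=\|\nabla F(x_k)\|^2-2\vartheta\sigma_0^2$. From \eqref{decrease} and $\vartheta\sigma_1^2\le1/2$,
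\begin{align}
\Ek[F(x_{k+1})]&\le F(x_k)-\tfrac12c_0\alpha\phi_kd_k\label{rec1}\\
&\le F(x_k)-\tfrac12c_0\alpha\gamma_2\|\nabla F(x_k)\|^2+c_0\alpha\gamma_1\vartheta\sigma_0^2 .\label{rec2}
\end{align}
In particular, $F(x_k)$ and $\|\nabla F(x_k)\|^2$ are integrable for every $k$.

1. By Assumption \ref{A2} and \eqref{rec2}, the numbers $e_k=\E[F(x_k)]-F_*$ satisfy
$$
e_{k+1}\le(1-c_0\alpha\gamma_2\mu)e_k+c_0\alpha\gamma_1\vartheta\sigma_0^2 .
$$
Since $0<c_0\alpha\gamma_2\mu<1$, the claim follows by summing a geometric series.

2. Take total expectations in \eqref{rec2}, sum over $k<K$, and use $F(x_K)\ge F_*$.

3. Let $\tau$ be the first index with $d_\tau\le0$, with $\tau=\infty$ if there is none. The event $\{k<\tau\}$ is determined by the history up to $x_k$. Multiplying \eqref{rec1} by its indicator and summing, we get
$$
\tfrac12c_0\alpha\gamma_2\,\E\Big[\sum_{k<\min\{\tau,K\}}d_k\Big]\le F(x_0)-F_* .
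$$
The sum is at least $K\min_{k<K}d_k$. This is clear if $\tau\ge K$. Otherwise the sum is nonnegative and the minimum is nonpositive. $\Box$

\medskip
We compare Theorem \ref{thm:main} with \cite[Theorem 2.2]{BMR}, taking $\sigma_1=0$. For $b=1$, $p=2$ and $\sigma_0^2=M_g$ we have $\kappa\eta\le6(\kappa^2-1)$. Items 1 and 2 then recover that theorem up to an absolute factor, on a range of steplengths that is $2\kappa$ times longer. For $p>2$ the bias term is at most \eqref{new}, so its order in $b$ improves by the factor $b^{1-2/p}$. The term proportional to $\alpha$ keeps the order it has in \eqref{old}.

If $\|\nabla F_i(x)-\nabla F(x)\|\le\sigma_0$ for all $i$ and $x$, we may choose $p=2+\log b$. The bias term is then at most
$$
C\kappa\,\sigma_0^2\,\frac{(2+\log b)^5}{b^2}.
$$
This covers logistic regression, the first test problem of \cite{BMR}, with $\sigma_0$ equal to twice the largest norm of a feature vector.

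The result also lowers the batch size needed for a given accuracy $\epsilon$. Choose
$$
b\ge\Big(\frac{8C_0p^5\sigma_0^2}{\epsilon^2}\Big)^{\frac{p}{2(p-1)}},\qquad
\alpha\gamma_1L=\min\Big\{1,\frac{b\,\epsilon^2}{8C_0\sigma_0^2}\Big\}.
$$
Then the bound in Item 3 is at most $\epsilon^2$ once $K\ge C\kappa L(F(x_0)-F_*)(\epsilon^{-2}+\sigma_0^2b^{-1}\epsilon^{-4})$. Up to the factor $\kappa$, this is the usual iteration count of mini-batch SG. It is reached with batches of order $\epsilon^{-p/(p-1)}$, whereas \eqref{old} requires order $\epsilon^{-2}$ for any fixed $\kappa>1$.

We end the section with the case $\sigma_0=0$, in which the limiting error vanishes.

\begin{thm}\label{thm:exact}
Let Assumptions \ref{A1}, \ref{A3} and \ref{A4} hold with $\sigma_0=0$ and $\sigma_1>0$. Let $\gamma_1>\gamma_2>0$ be arbitrary, and suppose that
$$
b\ge(4C_0p^5\sigma_1^2)^{\frac{p}{2(p-1)}},\qquad
\alpha\le\frac1{\gamma_1L}\min\Big\{1,\frac{b}{4C_0\sigma_1^2}\Big\}.
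$$
\begin{enumerate}
\item If Assumption \ref{A2} holds, then $\E[F(x_k)]-F_*\le(1-c_0\alpha\gamma_2\mu)^k(F(x_0)-F_*)$.
\item For general $F$, $\sum_{k\ge0}\E[\|\nabla F(x_k)\|^2]\le2(F(x_0)-F_*)/(c_0\alpha\gamma_2)$. In particular, $\nabla F(x_k)\to0$ almost surely.
\end{enumerate}
\end{thm}

{\bf Proof.} Each of the two terms of $\vartheta\sigma_1^2$ is at most $1/4$. Apply Items 1 and 2 of Theorem \ref{thm:main}. $\Box$

\medskip
The corresponding result \cite[Theorem 2.3]{BMR} assumes $\Ek[\|g_k\|^2]\le M_2\|\nabla F(x_k)\|^2$ and $\kappa^{-2}>1-1/(4M_2)$, which forces $\kappa<2/\sqrt3$. Theorem \ref{thm:exact} puts no condition on $\kappa$. For $p>2$ its batch size, of order $\sigma_1^{p/(p-1)}$, is below the order $\sigma_1^2$ used in \cite{LK} for clipped and normalized SG. At this batch size, $M_2=1+\sigma_1^2/b$ is unbounded as $\sigma_1$ grows.

\section{Gaussian approximation of the mini-batch step}\label{sec3}
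This section proves Proposition \ref{prop:clt}. We write $U_R$ as a superposition of maps $y\mapsto ye^{-z\|y\|^2}$ with complex $z$, and treat each of them by Lindeberg's replacement method \cite{Lin}. Fourier analysis of the squared norm is classical in this subject, see \cite{PU}. The additional observation used here is that, after Gaussian smoothing, the exponent and the determinant in \eqref{gauss} control the Taylor remainder whatever the covariance is.

Let $X$ be a copy of $X_1$, with covariance $\Sigma$. Let $G,G_1,G_2,\ldots$ have law $\mathcal N(0,\Sigma)$, all these vectors being independent. By Minkowski's inequality applied to $\|G\|^2$ in an eigenbasis of $\Sigma$, we have $(\E[\|G\|^p])^{2/p}\le p\,{\rm tr}\,\Sigma$. Therefore
\begin{equation}\label{moments}
\E[\|V\|^2]=s^2/b,\qquad \E[\|V\|^p]\le B^p/b,\qquad V\in\{X,G\}.
\end{equation}
For $0\le j\le b-1$ and $\rho>0$, define
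$$
W_j=\sum_{i=1}^{b-1-j}X_i+\sum_{i=1}^jG_i,\qquad
\omega(\rho)=\max_j\sup_{y\in\R^n}\E\big[e^{-\|y+W_j\|^2/(8\rho^2)}\big].
$$
The last expectation remains at most $\omega(\rho)$ if an independent vector is added to $W_j$. In particular, $W_j$ may be replaced by $S$ or by $Z$.

\subsection{A small ball estimate}
The first lemma is an inequality of Kolmogorov--Rogozin type. Its proof follows Esseen's method \cite{Ess}. Dimension-free bounds of this kind go back to Kanter \cite{Kan}.

\begin{lem}\label{lem:ball}
If $\rho\ge2B$, then $\omega(\rho)\le C\min\{1,\rho/s\}$.
\end{lem}

{\bf Proof.} Since $\omega\le1$, we may assume $s>\rho$. As $s^2\le bB^2$, this implies $b\ge4$. For a summand $V$ of $W_j$, let $\widetilde V$ be the difference of two independent copies of $V$. By \eqref{moments},
$$
\E[\min\{\|\widetilde V\|^2,\rho^2\}]\ge\E[\|\widetilde V\|^2]-(2B)^{2-p}\E[\|\widetilde V\|^p]\ge\frac{2s^2-4B^2}{b}\ge\frac{s^2}{b}.
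$$
Let $\Lambda$ be the sum of the laws of the $b-1$ vectors $\widetilde V$, and let $d(x)=\min\{1,\|x\|^2/\rho^2\}$. Then $D:=\int d(x)\,\Lambda(dx)\ge s^2/(2\rho^2)$.

Apply the bound $t\le e^{-(1-t^2)/2}$ to the modulus of the characteristic function of each summand, and then Jensen's inequality. For $w\in\R^n$ this gives
$$
\big|\E[e^{\ii w^TW_j}]\big|\le\exp\Big(-\frac12\int(1-\cos w^Tx)\,\Lambda(dx)\Big)
\le\int_{x\ne0}\exp\Big(-\frac{D(1-\cos w^Tx)}{2d(x)}\Big)\frac{d(x)\Lambda(dx)}{D}.
$$
Now take $w\sim\mathcal N(0,I/(4\rho^2))$. The mean of the left-hand side over $w$ bounds $\E[e^{-\|y+W_j\|^2/(8\rho^2)}]$ for every $y$. For fixed $x\neq0$, the density of $w^Tx$ is unimodal, so the density of $w^Tx$ modulo $2\pi$ is at most
$$
\frac{2\rho}{\sqrt{2\pi}\,\|x\|}+\frac1{2\pi}\le d(x)^{-1/2}.
$$
Since $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$, the mean over $w$ of the exponential on the right is at most
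$$
d(x)^{-1/2}\int_\R e^{-Dt^2/(\pi^2d(x))}\,dt=\frac{\pi^{3/2}}{\sqrt D}\le\frac{C\rho}{s}.\qquad\Box
$$

\subsection{Comparison at one frequency}
Fix a unit vector $u\in\R^n$ and put $p'=p/(p-1)$. For $\rho>0$ and $v\in\R$, let
$$
h_{\rho,v}(y)=\frac{u^Ty}{\rho}\exp\Big(-(1+\ii v)\frac{\|y\|^2}{\rho^2}\Big).
$$

\begin{lem}\label{lem:freq}
For all $m$, $\rho$ and $v$,
$$
\big|\E[h_{\rho,v}(m+S)]-\E[h_{\rho,v}(m+Z)]\big|\le Cp\,\omega(\rho)\min\Big\{1,\Big(\frac{|1+\ii v|\,B}{\rho}\Big)^{p'}\Big\}.
$$
\end{lem}

{\bf Proof.} By scaling we may take $\rho=1$. Write $z=1+\ii v$, $h=h_{1,v}$, $\omega=\omega(1)$ and $\varepsilon=|z|B$. Differentiation shows that
\begin{equation}\label{hbounds}
|h(y)|\le Ce^{-\|y\|^2/8},\qquad \|\nabla^2h(y)\|\le C|z|^2e^{-\|y\|^2/8}.
\end{equation}
The first bound settles the case $\varepsilon\ge1$, so let $\varepsilon<1$.

For $0\le j\le b-1$, set $Y_j=m+\sum_{i=1}^{b-1-j}X_i$, $h_j(y)=\E[h(y+\sqrt j\,G)]$, and
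$$
\mathcal R_j(y,x)=h_j(y+x)-h_j(y)-\nabla h_j(y)^Tx-\tfrac12x^T\nabla^2h_j(y)x .
$$
We replace the summands of $S$ by Gaussian ones, one at a time. Since $X$ and $G$ have the same mean and covariance,
\begin{equation}\label{lindeberg}
\E[h(m+S)]-\E[h(m+Z)]=\sum_{j=0}^{b-1}\big(\E[\mathcal R_j(Y_j,X)]-\E[\mathcal R_j(Y_j,G)]\big).
\end{equation}
In what follows, $V$ is either $X$ or $G$.

\emph{Large increments.} By \eqref{hbounds}, $\E[\|\nabla^2h_j(Y_j+x)\|]\le C|z|^2\omega$ for every fixed $x$. Taylor's formula with integral remainder gives $\E[|\mathcal R_j(Y_j,x)|]\le C\omega|z|^2\|x\|^2$. Hence the term $j=0$ of \eqref{lindeberg} has modulus at most $C\omega\varepsilon^2\le C\omega\varepsilon^{p'}$. For any $j$ and $\delta>0$, \eqref{moments} also gives
\begin{equation}\label{large}
\E\big[|\mathcal R_j(Y_j,V)|\,1_{\{|z|\|V\|>\delta\}}\big]\le C\omega\,\delta^{2-p}\varepsilon^p/b .
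\end{equation}

\emph{Small increments.} Let $j\ge1$ and $\delta\in(0,1]$. We claim that
\begin{equation}\label{small}
\E\big[|\mathcal R_j(Y_j,V)|\,1_{\{|z|\|V\|\le\delta\}}\big]\le C\omega\,\delta/j .
\end{equation}
Choose coordinates in which $j\Sigma={\rm diag}(\lambda_i)$, and let $A=(I+2zj\Sigma)^{-1}$, so that $\|A\|\le1$. By \eqref{gauss},
$$
h_j(y)=P\,u^TAy\,e^{-zy^TAy},\qquad P=\prod_i(1+2z\lambda_i)^{-1/2}.
$$
For $\lambda\ge0$ we have
$$
{\rm Re}\,\frac{z}{1+2z\lambda}=\frac{1+2\lambda|z|^2}{|1+2z\lambda|^2}\ge\frac1{1+2\lambda}.
$$
The real quadratic form $Q(y)={\rm Re}(zy^TAy)$ therefore satisfies
\begin{equation}\label{Q}
Q(y)=\|Ay\|^2+2j|z|^2\,\E[|V^TAy|^2]\ \ge\ \sum_i\frac{y_i^2}{1+2\lambda_i}.
\end{equation}

Fix $y$ and $x$ with $|z|\|x\|\le\delta$. For $t\in[0,1]$ write $h_j(y+tx)=Pf(t)e^{-q(t)}$, where $f(t)=u^TA(y+tx)$ and $q(t)=z(y+tx)^TA(y+tx)$. Put
$$
a(x)=|z|\,|x^TAy|+\|Ax\|,\qquad H=1+\|Ay\| .
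$$
Then $|f|\le H$, $|f'|\le a(x)$, $|q'|\le2a(x)$, $|q''|\le2\delta a(x)$ and $a(x)\le\delta H$. Also $Q(x)\le|z|\|x\|^2\le1$, so ${\rm Re}\,q(t)=Q(y+tx)\ge Q(y)/2-1$. From the identity
$$
(fe^{-q})'''=\big(f\,(3q'q''-q'^3)+3f'\,(q'^2-q'')\big)e^{-q}
$$
we conclude that
\begin{equation}\label{third}
|\mathcal R_j(y,x)|\le C|P|\,\delta H^2a(x)^2e^{-Q(y)/2}.
\end{equation}

Let $\nu=\sum_i\lambda_i/(1+2\lambda_i)$. Then $\E[\|AV\|^2]\le\nu/j$, and \eqref{Q} gives
$$
\E[a(V)^2]\le\frac{Q(y)+2\nu}{j},\qquad H^2\le2(1+Q(y)).
$$
The number $\nu$ can be large, but it is compensated by the determinant:
$$
|P|\le\prod_i(1+2\lambda_i)^{-1/2}\le e^{-\nu/2}\prod_i(1+\lambda_i)^{-1/2}.
$$
We average \eqref{third} over $x=V$ and absorb the polynomial factors in $Q(y)$ and $\nu$ into the exponentials. With \eqref{Q} and \eqref{gauss}, this yields
\begin{align*}
\E\big[|\mathcal R_j(y,V)|\,1_{\{|z|\|V\|\le\delta\}}\big]
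&\le\frac{C\delta}{j}\,e^{-Q(y)/4}\prod_i(1+\lambda_i)^{-1/2}\\
&\le\frac{C\delta}{j}\prod_i(1+\lambda_i)^{-1/2}e^{-y_i^2/(8(1+\lambda_i))}
=\frac{C\delta}{j}\,\E\big[e^{-\|y+2\sqrt j\,G\|^2/8}\big].
\end{align*}
The vector $Y_j+2\sqrt j\,G$ has the law of $m+W_j$ plus an independent Gaussian vector. Averaging over $y=Y_j$ proves \eqref{small}.

\emph{Summation.} For $j\ge1$ choose $\delta=(j\varepsilon^p/b)^{1/(p-1)}\le1$. Then $\delta^{2-p}\varepsilon^p/b=\delta/j$. By \eqref{large} and \eqref{small}, the terms $j\ge1$ of \eqref{lindeberg} contribute at most
$$
C\omega\,\varepsilon^{p'}\sum_{j=1}^{b-1}\frac1j\Big(\frac jb\Big)^{1/(p-1)}\le C\omega\,(p-1)\,\varepsilon^{p'}.\qquad\Box
$$

\subsection{Proof of Proposition \ref{prop:clt}}
For $r\ge0$, define
$$
\chi(r)=\min\{1,r^{-1/2}\}-\frac2{\sqrt\pi}\int_0^2e^{-t^2r}\,dt .
$$
This function is continuous, and it is smooth on $[0,1]$ and on $[1,\infty)$. For $r\ge1$ it equals $\frac2{\sqrt\pi}\int_2^\infty e^{-t^2r}dt$, so $\chi$, $\chi'$ and $\chi''$ are $O(e^{-4r})$. Thus $e^{|r|}\chi(|r|)$ is continuous and integrable on $\R$, and its derivative has bounded variation. By Fourier inversion there is a function $\zeta$ such that
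$$
\chi(r)=\int_\R\zeta(v)e^{-(1+\ii v)r}\,dv\quad(r\ge0),\qquad |\zeta(v)|\le\frac C{1+v^2}.
$$
Taking $r=\|y\|^2/R^2$ and multiplying by $u^Ty/R$, we obtain
\begin{equation}\label{repr}
u^TU_R(y)=\frac2{\sqrt\pi}\int_0^2h_{R/t,0}(y)\,\frac{dt}t+\int_\R\zeta(v)\,h_{R,v}(y)\,dv .
\end{equation}
The integrals of the absolute values are at most $C\|y\|/R$, so expectations may be taken inside. Let $M=\max\{R,s\}$.

Suppose first that $R\ge4B$. Lemma \ref{lem:ball} gives $\omega(R/t)\le CR/(tM)$ for $0<t\le2$. By Lemma \ref{lem:freq}, the first integral in \eqref{repr} contributes to $|u^T(\E[U_R(m+S)]-\E[U_R(m+Z)])|$ at most
$$
Cp\,\frac RM\Big(\frac BR\Big)^{p'}\int_0^2t^{p'-2}\,dt\le\frac{Cp^2B}{M},
$$
because $1/(p'-1)=p-1$. Since $|1+\ii v|$ is comparable to $1+|v|$, the second integral contributes at most
$$
Cp\,\frac RM\int_0^\infty\min\Big\{1,\Big(\frac{tB}R\Big)^{p'}\Big\}\frac{dt}{t^2}=\frac{Cp^2B}{M}.
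$$
The unit vector $u$ is arbitrary, so the claim holds for $R\ge4B$.

Now let $R<4B$. If $s\le4B$, the claim follows from $\|U_R\|\le1$. If $s>4B$, then $M=s$. The map $U_R-U_{4B}$ has norm at most one and vanishes outside the ball of radius $4B$. Each of $m+S$ and $m+Z$ lies in that ball with probability at most $e^{1/8}\omega(4B)\le CB/s$. The claim therefore follows from the case $R=4B$. $\Box$

\section{Worst-case examples}\label{sec4}
We show that the exponents in Theorems \ref{thm:main} and \ref{thm:exact} cannot be improved. As in \cite{CSS,KHS}, the examples use skewed two-point noise. Here the rare value has probability of order $1/b$, so that averaging does not make the noise symmetric.

\begin{thm}\label{thm:lower}
Let $p\ge2$ and $b\ge1$. In both items, $n=1$ and $b$ indices are sampled uniformly with replacement from a finite sum \eqref{problem}.
\begin{enumerate}
\item Let $\sigma_0>0$ and $\kappa>1$. There are parameters with $\gamma_1/\gamma_2=\kappa$ and a quadratic problem with $L=\mu=1$, satisfying Assumption \ref{A4} with $\sigma_1=0$, such that for all $x_0$ and all $\alpha\in(0,1/\gamma_1]$
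$$
\liminf_{K\to\infty}\E\Big[\frac1K\sum_{k=0}^{K-1}\|\nabla F(x_k)\|^2\Big]\ge\frac{(1-1/\kappa)^2}{100}\,\frac{\sigma_0^2}{b^{\,2-2/p}} .
$$
Moreover, $\limsup_k\E[F(x_k)]-F_*$ is at least half of this value.
\item Let $\gamma_1/\gamma_2>4$. There are a convex $F$ and a point $x_0$ such that Assumptions \ref{A1} and \ref{A4} hold with $\sigma_0=0$ and $\sigma_1=8b^{1-1/p}$, and $\inf_k\E[\|\nabla F(x_k)\|^2]>0$ for every $\alpha>0$.
\end{enumerate}
\end{thm}

{\bf Proof.} Let $N=4b$, $\xi_i=-1$ for $i<N$, and $\xi_N=N-1$. These numbers have mean zero, and
$$
\Big(\frac1N\sum_i|\xi_i|^p\Big)^{1/p}\le N^{1-1/p}\le4b^{1-1/p}.
$$
Their average over a batch is $4J-1$, where $J$ counts the draws of the index $N$. We have $\E[J]=1/4$ and $1/5\le1-e^{-1/4}\le\PP(J\ge1)\le1/4$.

1. Take $\gamma_1=4b^{1-1/p}/\sigma_0$, $\gamma_2=\gamma_1/\kappa$ and $F_i(x)=\frac12(x+\xi_i/\gamma_1)^2$. Then $F'(x)=x$, Assumption \ref{A4} holds, and $g_k=x_k+S$ with $S=(4J-1)/\gamma_1$.

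The function $\gamma_1y-T(y)$ is nondecreasing and vanishes at $y=-1/\gamma_1$. At $y=3/\gamma_1$ it equals $3-\max\{1,3/\kappa\}\ge2(1-1/\kappa)$. Since $\E[S]=0$, it follows that $\E[T(S)]\le-\frac25(1-1/\kappa)$. The map $T$ is $\gamma_1$-Lipschitz, so
$$
\E[x_{k+1}]-\E[x_k]\ge\alpha\Big(\frac25\Big(1-\frac1\kappa\Big)-\gamma_1\E[|x_k|]\Big).
$$
The sequence $\E[x_k]$ is bounded by Item 1 of Theorem \ref{thm:main}. Summing over $k<K$ gives
$$
\liminf_{K\to\infty}\frac1K\sum_{k<K}\E[|x_k|]\ge\frac{2(1-1/\kappa)}{5\gamma_1}=\frac{1-1/\kappa}{10}\,\sigma_0b^{-1+1/p}.
$$
Both claims follow from Jensen's inequality and $F(x)-F_*=x^2/2$.

2. Let $F$ be a function with $F'(x)=\max\{-1,\min\{x,1\}\}/\gamma_1$, let $F_i=(1+2\xi_i)F$, and let $x_0=1$. The assumptions hold with the stated constants. Whenever $x_k\ge1$, we have $g_k=(8J-1)/\gamma_1$. Thus $T(g_k)=-1$ if $J=0$, and $T(g_k)\le1+8J/\kappa$ otherwise. It follows that
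$$
\Ek[T(g_k)]\le-\frac34+\frac14+\frac2\kappa<0 .
$$
While they remain in $[1,\infty)$, the iterates follow a random walk whose increments are i.i.d.\ with positive mean. With positive probability such a walk never falls below its starting point. On this event $F'(x_k)=1/\gamma_1$ for all $k$. $\Box$

\medskip
Item 1 concerns bounds that depend on the thresholds only through $\kappa$, as the bias terms of \eqref{old} and \eqref{new} do. With $p=2$, it shows that the order $1/b$ cannot be improved without information beyond the variance. The noise in this example is bounded by $4b/\gamma_1$, so the order $b^{-2}$ for bounded noise is optimal up to the logarithmic factor.

\section{Conclusions}\label{sec5}
Under a noise moment of order $p\ge2$, the worst-case bias term of mini-batch TRish has order exactly $b^{-2+2/p}$, in every dimension. The order given by \cite{BMR} is the case $p=2$. For relative noise, the batch size that guarantees exact convergence for all thresholds has order exactly $\sigma_1^{p/(p-1)}$.

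These are statements about orders of magnitude, and the absolute constants have not been optimized. We have not determined whether the factor $p^5$, or the factor $\kappa$ in Items 1 and 2 of Theorem \ref{thm:main}, can be removed. The gain in $b$ uses independence within a batch, and its extension to sampling without replacement remains open.

\end{document}
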